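# Sharp Excitation Thresholds for Sparse Parameter Identification of Stable ARMAX Systems in Open Loop

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fu and Zhao recover the parameters and the zero pattern of a multivariate ARMAX system when the extreme eigenvalues of the information matrix satisfy $\log\lambda_{\max}=o(\lambda_{\min})$. The logarithm is usually attributed to feedback. This paper determines what is needed without feedback, for stable systems with a minimum-phase noise model and a deterministic input. The answer depends on the method. First, $\lambda_{\min}\to\infty$ alone suffices for parameter convergence and set convergence, for martingale noise with constant positive definite conditional covariance and bounded conditional moments of an order above two. A tuning-free algorithm with fixed memory achieves both. For Gaussian noise, this condition is also necessary for parameter convergence. Second, for Gaussian noise and a compact model set, the prediction error method is strongly consistent if $\lambda_{\min}/\log\log\lambda_{\max}\to\infty$, and no finite lower bound on this ratio suffices. Third, the algorithm of Fu and Zhao needs the full logarithm even in open loop: no finite lower bound on $\lambda_{\min}/\log\lambda_{\max}$ suffices. The same holds for every least squares regression on causal noise estimates with logarithmic cumulative error. The counterexamples use a first-order plant and binary inputs.

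## 1 Introduction

Sparse identification has two goals. *Parameter convergence* means that the estimates tend to the true parameters almost surely. *Set convergence* means that their zero pattern is eventually correct. A basic question is how little excitation allows both.

For linear regression the picture is classical. With deterministic regressors, least squares is strongly consistent as soon as $\lambda_{\min}\to\infty$ [3,10]. With adapted regressors, Lai and Wei [11] require $\log\lambda_{\max}=o(\lambda_{\min})$, and a feedback example shows that least squares needs this. Logarithmic minimax lower bounds are also known for adaptive designs [9]. Thresholds for the stochastic gradient algorithm are studied in [20].

In an ARMAX system the regressor contains the unobserved noise, and it is random even in open loop. Extended least squares replaces the noise by a causal estimate. It is consistent under the Lai–Wei condition and a positive real condition [12], and over-parameterization removes the latter [2]. Fu and Zhao [4] build a recursive sparse algorithm on this technique. They prove both kinds of convergence under the Lai–Wei condition, which they regard as possibly the weakest available for their problem.

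For stationary inputs, the exact richness needed for a nonsingular information matrix is characterized in [6]. Garatti [5] shows that the limiting equations of the correlation approach can have spurious solutions under persistent excitation. These results do not address how slowly information may accumulate. To our knowledge, neither the minimal growth condition for open-loop ARMAX systems nor the necessity of a logarithm for the standard estimators in open loop has been established.

The contributions are as follows.

- First, we give a fixed-memory algorithm that achieves both kinds of convergence for stable, minimum-phase, open-loop systems whenever $\lambda_{\min}\to\infty$, however slowly (Theorem 1). The noise is a martingale difference sequence with constant conditional covariance. For Gaussian noise, no weaker condition allows parameter convergence (Theorem 2).
- Second, for the same systems with Gaussian noise, we show that the threshold of the prediction error method over a compact model set is $\log\log\lambda_{\max}$ (Theorems 3 and 5). In particular, maximum likelihood can fail to be strongly consistent in an experiment where another estimator succeeds.
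- Third, we show that the condition of [4] is sharp for its algorithm even with a deterministic binary input, Gaussian noise and a positive real noise model (Theorem 4 and Corollary 1). The obstruction is the causality of the noise estimate.

Section 2 presents the algorithms, Section 3 their theoretical properties, and Section 4 the counterexamples. Detailed proofs are in the Appendix.

**Notations.** $\|\cdot\|$ is the Frobenius norm, $z$ is the back-shift operator, and $\mathcal A(X)$ is the index set of the zero entries of $X$. The letter $c$ denotes positive constants that may change between lines. These constants, and those in $O(\cdot)$ and $\asymp$, may depend on the sample path.

## 2 Algorithms for Sparse Parameter Identification

Consider the system
$$A(z)y_{k+1}=B(z)u_k+C(z)w_{k+1},\qquad k\ge0,\tag{1}$$
where $y_k,w_k\in\mathbb R^n$, $u_k\in\mathbb R^l$, and all signals vanish for $k\le 0$. Here
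$$A(z)=I+\sum_{i=1}^pA_iz^i,\qquad B(z)=\sum_{i=1}^qB_iz^{i-1},\qquad C(z)=I+\sum_{i=1}^rC_iz^i,$$
with known $p,q,r\ge1$. Put $C_0=I$ and
$$\Psi=[-A_1,\dots,-A_p,B_1,\dots,B_q]^\top,\qquad \Theta=[\Psi^\top,C_1,\dots,C_r]^\top,$$
$$\phi_k=[y_k^\top,\dots,y_{k-p+1}^\top,u_k^\top,\dots,u_{k-q+1}^\top]^\top,\qquad \varphi_k^0=[\phi_k^\top,w_k^\top,\dots,w_{k-r+1}^\top]^\top .$$
Then $y_{k+1}=\Theta^\top\varphi_k^0+w_{k+1}$. Let $\lambda^0_{\min}(N)$ and $\lambda^0_{\max}(N)$ be the extreme eigenvalues of
$$V_N=I+\sum_{k=1}^N\varphi_k^0\varphi_k^{0\top}.$$

Two standard estimators will be compared with ours.

*Pseudo-linear regression* (PLR) uses causal noise estimates $\widehat w_k$, that is, measurable functions of $y_1,\dots,y_k$ and the input. It forms $\varphi_k$ by substituting them into $\varphi_k^0$ and computes
$$\Theta^{\rm PLR}_{N+1}=\Big(\mu I+\sum_{k=1}^N\varphi_k\varphi_k^\top\Big)^{-1}\Big(\sum_{k=1}^N\varphi_ky_{k+1}^\top+\mu\,\Xi_N\Big),\tag{2}$$
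where $\mu>0$ and $\|\Xi_N\|\le c+\|\Theta_N^{\rm PLR}\|$. In extended least squares, $\Xi_N$ is constant. In [4], it is a soft-thresholded copy of $\Theta_N^{\rm PLR}$.

The *prediction error method* (PEM) takes a minimizer $\Theta_N^{\rm PEM}$ of $\sum_{k=1}^N\|\varepsilon_{k+1}(X)\|^2$ over $X\in\mathcal K$. Here $A_X,B_X,C_X$ are the polynomials with parameter $X$, and
$$\varepsilon_{k+1}(X)=C_X^{-1}(z)\big(A_X(z)y_{k+1}-B_X(z)u_k\big)=w_{k+1}+C_X^{-1}(z)(\Theta-X)^\top\varphi_k^0 .\tag{3}$$
The set $\mathcal K$ is compact, contains $\Theta$, and satisfies $\det C_X(z)\ne0$ for all $X\in\mathcal K$ and $|z|\le1$. For scalar Gaussian noise, PEM is maximum likelihood.

Our algorithm does not estimate $w_k$. Let $m=np$ and $J=l(m+q)$, and define the instruments
$$U_k=[u_k^\top,\dots,u_{k-m-q+1}^\top]^\top\in\mathbb R^J,$$
$$Y_k=[y_{k-r}^\top,\dots,y_{k-r-m-p+1}^\top,u_{k-r-1}^\top,\dots,u_{k-r-m-q+1}^\top]^\top .$$
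Set $G_t=I+\sum_{k=1}^tU_kU_k^\top$ and $E_t=tI+\sum_{k=1}^tY_kY_k^\top$. For a vector sequence $x=\{x_k\}$, put
$$T_t[x]=\sum_{i=0}^m\Big\|G_t^{-1/2}\sum_{k=1}^tU_kx_{k-i}^\top\Big\|^2,\qquad R_t[x]=\Big\|E_t^{-1/2}\sum_{k=1}^tY_kx_k^\top\Big\|^2 .$$

Let $\nu_1(t)\le\dots\le\nu_J(t)$ be the eigenvalues of $G_t$, and let $\nu_0(t)=t$. For $0\le j\le J$ define
$$\kappa_j(N)=1+\lfloor\log_2\nu_j(N)\rfloor,\qquad \tau_j(N)=\min\{t\ge1:\kappa_j(t)=\kappa_j(N)\}.$$
Thus $\tau_j$ advances only when $\nu_j$ reaches a new power of two. Dropping the argument $N$, set
$$\mathcal Q_N[x]=\kappa_0^{-2}R_{\tau_0}[x]+\sum_{j=0}^J\kappa_j^{-2}T_{\tau_j}[x].$$
Finally, let $v_k(X)=y_{k+1}-X^\top\phi_k$, and define the symmetric matrix $H_N$ by
$$x^\top H_Nx=\|x\|^2+\mathcal Q_N[x^\top\phi].$$

> **Algorithm 1.** At time $N$:
>
> **Step 1. Estimates of $A$ and $B$.** Compute $\Psi_N=\arg\min_X\{\|X\|^2+\mathcal Q_N[v(X)]\}$. This is a linear system with matrix $H_N$.
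>
> **Step 2. Estimate of $C$.** Compute $\widehat\Gamma_i=\tau_0^{-1}\sum_{k=1}^{\tau_0}v_k(\Psi_N)v_{k-i}(\Psi_N)^\top$ for $0\le i\le r$, and put $\widehat\Gamma_{-i}=\widehat\Gamma_i^\top$. If $\sum_{|i|\le r}\widehat\Gamma_iz^i$ is positive definite on $|z|=1$, let $\widehat C(z)$ be its minimum-phase spectral factor, normalized by $\widehat C(0)=I$. Otherwise let $\widehat C(z)=I$. Set $\widehat\Theta_N=[\Psi_N^\top,\widehat C_1,\dots,\widehat C_r]^\top$.
>
> **Step 3. Sparse estimate.** Let $\delta_N=\lambda_{\min}\{H_N\}^{-1/2}+\kappa_0/\sqrt N$. Obtain $S_N$ from $\widehat\Theta_N$ by setting to zero every entry of modulus at most $\sqrt{\delta_N}$.

**Remark 1.** All the sums can be read from the Gram matrix of $(y_{k+1},\dots,y_{k-h},u_k,\dots,u_{k-h})$, where $h=m+p+q+r$. This matrix has a rank-one update, and one copy is saved at each of the $J+1$ times $\tau_j$. The number of stored reals therefore depends only on the dimensions and orders. The over-parameterization in [4], by comparison, must be chosen according to $C(z)$.

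**Remark 2.** Instrumental variables [16] and spectral factorization [18] are classical, and [13] also separates the deterministic and stochastic parts of an ARMAX system. Updating only when a determinant doubles is used in [1]. Two features allow minimal excitation here. The shifts $i=0,\dots,m$ in $T_t$ make the instruments effective for every input; see (7). Keeping one sampling time per eigenvalue removes the need to know which eigenvalues diverge.

## 3 Theoretical Properties of the Algorithms

**Assumption 1.** $\{w_k,\mathcal F_k\}$ is a martingale difference sequence with $\mathbb E[w_{k+1}w_{k+1}^\top|\mathcal F_k]=\Sigma$ for an unknown constant matrix $\Sigma>0$. For some $\epsilon>0$, $\sup_k\mathbb E[\|w_{k+1}\|^{2+\epsilon}|\mathcal F_k]<\infty$ a.s.

**Assumption 2.** The input is deterministic.

**Assumption 3.** $\det A(z)\det C(z)\neq0$ for $|z|\le1$.

**Assumption 4.** $\lambda^0_{\min}(N)\to\infty$ a.s.

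*Gaussian noise* will mean that the $w_k$ are i.i.d. $\mathcal N(0,\Sigma)$ with $\Sigma>0$.

**Remark 3.** The input need not be bounded or stationary. Inputs independent of the noise, as in both numerical examples of [4], are covered by conditioning. The results of [4] also allow feedback, unstable $A(z)$ and varying conditional covariance, which our positive results do not.

**Table 1.** Excitation conditions for parameter convergence under Assumptions 2 and 3 with Gaussian noise.

| Estimator | Sufficient condition | Sharpness |
|---|---|---|
| PLR as in [4] | $\lambda^0_{\min}/\log\lambda^0_{\max}\to\infty$ ([4]) | Theorem 4 |
| PEM | $\lambda^0_{\min}/\log\log\lambda^0_{\max}\to\infty$ (Theorem 3) | Theorem 5 |
| Algorithm 1 | $\lambda^0_{\min}\to\infty$ (Theorem 1) | Theorem 2, for all estimators |

### 3.1 Consistency and Sparsity Recovery under Minimal Excitation

Let $\nu_*(N)$ be the minimum of $\nu_j(N)$ over those $j\in\{0,\dots,J\}$ for which the sequence $\nu_j$ is unbounded. Then $\nu_*(N)\le N$ and $\nu_*(N)\to\infty$.

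**Theorem 1.** *Under Assumptions 1–4, almost surely,*
$$\|\widehat\Theta_N-\Theta\|+\|S_N-\Theta\|=O(\delta_N),\qquad \delta_N=O\Big(\frac{\log\nu_*(N)}{\sqrt{\nu_*(N)}}\Big),$$
*and $\mathcal A(S_N)=\mathcal A(\Theta)$ for all sufficiently large $N$.*

The proof first shows that the criterion stays bounded at the true parameter. It then shows that a direction in which $H_N$ grows too slowly would yield a square-summable linear combination of the entries of $\varphi^0_k$. The stated rate is not claimed to be optimal for every input.

**Theorem 2.** *Let the noise be Gaussian and let Assumptions 2 and 3 hold. If Assumption 4 fails, every neighborhood of $\Theta$ contains some $\Theta'\ne\Theta$, satisfying Assumption 3, under which the law of $\{y_k\}_{k\ge1}$ is equivalent to its law under $\Theta$. Hence no estimator is strongly consistent at both parameters.*

The argument follows the necessity principle for nonlinear regression in [19].

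### 3.2 Consistency of the Prediction Error Method

Write $\ell_N=\log\log(16+\lambda^0_{\max}(N))$.

**Theorem 3.** *Let the noise be Gaussian and let Assumptions 2 and 3 hold. Then*
$$\|\Theta_N^{\rm PEM}-\Theta\|=O\Big(\sqrt{\ell_N/\lambda^0_{\min}(N)}\Big)\quad\text{a.s.}$$

In open loop, $V_N$ is asymptotic to a deterministic matrix. The proof uses that matrix as the regularizer in a self-normalized inequality.

## 4 Examples Showing Sharpness

Take $n=l=p=r=1$ and $q=2$. For $g\in[1,2]$, consider
$$y_{k+1}=\tfrac12y_k+\tfrac g2u_k+0\cdot u_{k-1}+w_{k+1}-\tfrac12w_k,\tag{4}$$
with $w_k$ i.i.d. $\mathcal N(0,1)$. This is a first-order plant with static gain $g$, observed in white noise. Its parameter is $\Theta=[\frac12,\frac g2,0,-\frac12]^\top$.

The input is a constant set-point with rare interruptions. Let $N_j=2^{2^j}$. Put $u_k=1$ for $k\ge1$, except that
$$u_k=0\quad\text{for }k=N_j+ij,\quad 1\le i\le K_j,\quad j\ge j_0 .$$
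Here $j_0\ge2$ is chosen so that $2jK_j\le N_j$ for all $j\ge j_0$. The two examples differ only in $K_j$. In both, $M$ is a positive integer.

**Example 1.** Let $K_j=M2^j$.

**Theorem 4.** *For every $\rho>0$ there is an $M$ such that, for every $g\in[1,2]$,*
$$\liminf_{N\to\infty}\frac{\lambda^0_{\min}(N)}{\log\lambda^0_{\max}(N)}\ge\rho\quad\text{a.s.}$$
*Fix any $M$ and any causal noise estimator. For Lebesgue-almost every $g\in[1,2]$, almost surely on the event*
$$\sum_{k=1}^N(\widehat w_k-w_k)^2=O(\log N),\tag{5}$$
*the estimates (2) of the zero entry satisfy $\limsup_N|\Theta^{\rm PLR}_N(3)|>0$. On the same event, the extreme eigenvalues of $\sum_{k\le N}\varphi_k\varphi_k^\top$ are of exact orders $\log N$ and $N$.*

While the input is constant, a causal estimate of $w_k$ is also a causal estimate of $g$. Its squared errors must therefore accumulate logarithmically. They enter the weakly excited direction of $\varphi_k$ and cause an errors-in-variables bias.

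**Corollary 1.** *In Example 1, run Algorithm 1 of [4] with any $\mu>0$, any first-stage orders $\bar p\ge1$, $\bar q\ge2$, $\bar r\ge1$, and any weights $\lambda_N>0$. For almost every $g\in[1,2]$, its estimates $\Theta_N^{\rm PLR}$ almost surely do not converge to $\Theta$. The same is true of extended least squares with a posteriori residuals. If $\lambda_N\to0$, as the assumptions of [4] require, the algorithm of [4] declares the zero entry nonzero infinitely often.*

*Proof.* On the unit circle, $\operatorname{Re}C^{-1}(z)\ge2/3>1/2$. Under this positive real condition, the a posteriori residuals of extended least squares with regressor $\psi_k$ satisfy
$$\sum_{k\le N}(\widehat w_k-w_k)^2=O\Big(\log\Big(e+\sum_{k\le N}\|\psi_k\|^2\Big)\Big)\quad\text{a.s.};$$
see [12] and [2, Chapter 4]. Since $\sum_{k\le N}\|\psi_k\|^2=O(N+\sum_{k\le N}(\widehat w_k-w_k)^2)$, (5) holds and Theorem 4 applies. The thresholding rule of [4] gives $\Xi_{N+1}(3)=0$ only if $\Theta^{\rm PLR}_{N+1}(3)^2\le\lambda_N/\mu$. If $\lambda_N\to0$, this fails infinitely often. ∎

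**Example 2.** Let $K_j=M$.

**Theorem 5.** *For every $\rho>0$ there is an $M$ such that, for every $g\in[1,2]$,*
$$\liminf_{N\to\infty}\frac{\lambda^0_{\min}(N)}{\log\log\lambda^0_{\max}(N)}\ge\rho\quad\text{a.s.}$$
*For every $M$ and every $g\in[1,2]$ with $\Theta$ interior to $\mathcal K$, the maximum likelihood estimates $\Theta_N^{\rm PEM}$ almost surely do not converge to $\Theta$.*

At rare times, the noise has an unusually large sample autocorrelation. Fitting it by moving the nearly cancelling pole and zero gains order $\log\log N$ in log-likelihood. Such fluctuations are familiar from ARMA order estimation [7]. Here they act on a parameter that is identifiable.

**Remark 4.** Both examples satisfy Assumptions 1–4. Algorithm 1 therefore achieves parameter convergence and set convergence in both, for every $g\in[1,2]$.

## 5 Conclusion

For the algorithm of [4], the condition $\lambda_{\min}/\log\lambda_{\max}\to\infty$ cannot be replaced by any finite lower bound, even without feedback. For stable, minimum-phase systems in open loop, however, the logarithm is a cost of the method. With Gaussian noise, the prediction error method reduces it to an iterated logarithm and no further. Algorithm 1 removes it entirely. We have not treated unstable plants or determined the optimal almost sure rate under minimal excitation.

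## Appendix

A *linear process* is a sequence $\zeta_k=\sum_{i\ge0}F_iw_{k+1-i}$ with deterministic, exponentially decaying $F_i$. Under Assumptions 1–3, each of $\phi_k$, $Y_k$ and $\varphi_k^0$ is its mean plus a linear process. We denote these parts by a bar and a tilde, as in $\phi_k=\bar\phi_k+\tilde\phi_k$. By the martingale strong law, $\Sigma_t:=t^{-1}\sum_{k=1}^tw_kw_k^\top\to\Sigma$ a.s.

**Lemma 1.** *Let Assumption 1 hold, and let $\zeta,\zeta'$ be linear processes with coefficients $F_i,F_i'$.*

*(a) For deterministic vectors $x_k$,*
$$\sup_t\mathbb E\Big\|\Big(I+\sum_{k=1}^tx_kx_k^\top\Big)^{-1/2}\sum_{k=1}^tx_k\zeta_k^\top\Big\|^2<\infty .$$

*(b) Along $t=2^s$, almost surely,*
$$t^{-1}\sum_{k=1}^t\zeta_k\zeta_k'^\top=\sum_iF_i\Sigma_tF_i'^\top+o(s/\sqrt t).$$

*Proof.* (a) With $w_{k+1-i}$ in place of $\zeta_k$, orthogonality bounds the expectation by $\dim(x_k)\operatorname{tr}\Sigma$. Sum over $i$ by Minkowski's inequality.

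(b) For $i\ne i'$, the sum $\sum_{k=1}^tw_{k+1-i}w_{k+1-i'}^\top$ has orthogonal terms, so its second moment is at most $t(\operatorname{tr}\Sigma)^2$. The total contribution of these pairs has $L^2$ norm $O(\sqrt t)$. Since $\sum s^{-2}<\infty$, it is $o(s\sqrt t)$ a.s. For $i=i'$, the sum differs from $t\Sigma_t$ by at most $i+2$ terms. The total difference is bounded in $L^1$, hence is $o(s^2)$ a.s. ∎

**Lemma 2.** *Let the noise be Gaussian and let Assumptions 2 and 3 hold. Let $F_i$ be the coefficients of $\tilde\varphi^0$, and put*
$$\Gamma=\sum_iF_i\Sigma F_i^\top,\qquad \bar V_N=I+\sum_{k=1}^N\bar\varphi_k^0\bar\varphi_k^{0\top}+N\Gamma .$$
*Then, almost surely:*

*(a) $\bar V_N^{-1/2}V_N\bar V_N^{-1/2}\to I$.*

*(b) There is a $c$ such that, for all $N\ge1$ and $i\ge0$,*
$$\Big\|V_N^{-1/2}\sum_{k=1}^N\varphi^0_{k-i}w_{k+1}^\top\Big\|^2\le c\,(\ell_N+\log(i+1)).$$

*Proof.* (a) Since $\Sigma>0$, the columns of each $F_i$ lie in the range of $\Gamma$. Hence $\tilde\varphi_k^0=\Gamma^{1/2}\zeta_k$ for a linear process $\zeta$ with values in that range. By the ergodic theorem, $N^{-1}\sum\zeta_k\zeta_k^\top$ tends to the orthogonal projection onto it. Thus, uniformly in $x$,
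$$\sum_{k=1}^N(x^\top\tilde\varphi_k^0)^2=(1+o(1))Nx^\top\Gamma x .$$
The matrix $(I+\sum\bar\varphi^0_k\bar\varphi_k^{0\top})^{-1/2}\sum\bar\varphi^0_k\zeta_k^\top$ is centered Gaussian, with bounded second moment by Lemma 1(a). It is therefore $O(\sqrt{\log N})$ a.s. So the cross term in $x^\top V_Nx$ is $O(\sqrt{\log N/N})\,x^\top\bar V_Nx$, uniformly in $x$.

(b) We use [1, Theorem 1]. Suppose that $x_k$ is adapted, $\eta_{k+1}$ is conditionally $\mathcal N(0,\sigma^2)$, and $W>0$ is deterministic. Then, with probability at least $1-\delta$, for all $N$,
$$\Big\|\Big(W+\sum_{k=1}^Nx_kx_k^\top\Big)^{-1/2}\sum_{k=1}^Nx_k\eta_{k+1}\Big\|^2\le\sigma^2\Big(\log\det\Big(I+W^{-1}\sum_{k=1}^Nx_kx_k^\top\Big)+2\log\frac1\delta\Big).$$

Group the times $N$ by the value $j=\lfloor\log_2\det\bar V_N\rfloor$, and let $W_j$ be the first matrix $\bar V_N$ in group $j$. Within that group, $W_j\le\bar V_N\le2W_j$. By (a), $c^{-1}W_j\le V_N\le cW_j$, with one $c$ for all groups.

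Apply the inequality to each component of the noise, with $x_k=\varphi^0_{k-i}$, $W=W_j$ and failure probability $\delta(i+2)^{-2}(j+2)^{-2}$. For $N$ in group $j$, the log-determinant is bounded, $W_j+\sum x_kx_k^\top\le cV_N$, and $\log(j+2)\le c\ell_N$. Take a union bound and let $\delta\downarrow0$. ∎

### Proof of Theorem 1

Write $v_k=v_k(\Psi)=C(z)w_{k+1}$ and $\Delta_N=\Psi-\Psi_N$. Lemma 1 is needed only for finitely many linear processes, and we fix a sample path on which its consequences and Assumption 4 hold.

**Step 1: the noise terms are bounded.** For each $j$, the times $\tau_j$ are deterministic, and distinct values of $\tau_j$ have distinct values of $\kappa_j$. For a linear process $\zeta$, Lemma 1(a) shows that the sum of $\kappa_j^{-2}T_{\tau_j}[\zeta]$ over these values has finite expectation. Hence
$$T_{\tau_j}[v]+T_{\tau_j}[\tilde\phi]=O(\kappa_j^2).$$

Now let $t=\tau_0=2^{\kappa_0-1}$. By Lemma 1(b), $\sum_{k\le t}\|\tilde Y_k\|^2=O(t)$, so $I+\sum_{k\le t}\bar Y_k\bar Y_k^\top\le cE_t$. Consequently,
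$$R_t[v]\le c\Big\|\Big(I+\sum_{k=1}^t\bar Y_k\bar Y_k^\top\Big)^{-1/2}\sum_{k=1}^t\bar Y_kv_k^\top\Big\|^2+\frac2t\Big\|\sum_{k=1}^t\tilde Y_kv_k^\top\Big\|^2 .$$
The first term is $O(\kappa_0^2)$ as above. The process $\tilde Y_k$ involves only noise up to time $k-r$, while $v_k$ involves only later noise. Lemma 1(b) therefore makes the second term $O(\kappa_0^2)$ as well.

Thus $\mathcal Q_N[v]=O(1)$. The criterion is a nonnegative quadratic function minimized at $\Psi_N$, so
$$\operatorname{tr}(\Delta_N^\top H_N\Delta_N)\le\|\Psi\|^2+\mathcal Q_N[v]=O(1).\tag{6}$$

**Step 2: the instruments control the deterministic response.** Let $a(z)=\det A(z)=\sum_{i=0}^ma_iz^i$, so $a_0=1$. We have $a(z)\bar y_{k+1}=\operatorname{adj}A(z)B(z)u_k$, and $\operatorname{adj}A$ has degree at most $m-p$. Hence $a(z)\bar\phi_k=L^\top U_k$ for a constant matrix $L$. For every $x$,
$$\sum_{i=0}^ma_iG_t^{-1/2}\sum_{k=1}^tU_k\bar\phi_{k-i}^\top x=G_t^{1/2}Lx-G_t^{-1/2}Lx.\tag{7}$$
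It follows that
$$\|G_t^{1/2}Lx\|^2\le c\big(T_t[x^\top\phi]+(1+T_t[\tilde\phi])\|x\|^2\big).$$
Using Step 1 for the first bound and the stability of $1/a(z)$ for the second, we obtain
$$\|G_{\tau_j}^{1/2}Lx\|^2\le c\,\kappa_j^2\,x^\top H_Nx,\qquad \sum_{k=1}^t(x^\top\bar\phi_k)^2\le c\|G_t^{1/2}Lx\|^2\tag{8}$$
for all $x,j,N,t$.

**Step 3: growth of $H_N$.** We claim that $\lambda_{\min}\{H_N\}\ge c\,\nu_*/\log^2\nu_*$ for large $N$. Otherwise there are a subsequence and unit vectors $x_N\to x$ with $x_N^\top H_Nx_N=o(\nu_*/\log^2\nu_*)$. The function $s/\log^2s$ is eventually increasing, and $\nu_j(\tau_j)\ge\nu_j(N)/2$. So, along this subsequence,
$$\kappa_j^2\,x_N^\top H_Nx_N=o(\nu_j(\tau_j))\quad\text{whenever }\nu_j\text{ is unbounded}.\tag{9}$$

*The sequence $x^\top\bar\phi_k$ is square-summable.* If $G_t$ is bounded, this follows from (8). Otherwise let $j\ge1$ be the smallest index with $\nu_j$ unbounded, and put $t=\tau_j(N)$, which tends to infinity. Let $b_N$ be the projection of $Lx_N$ onto the span of the first $j-1$ eigenvectors of $G_t$. By (8) and (9),
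$$\|Lx_N-b_N\|^2\le\|G_t^{1/2}Lx_N\|^2/\nu_j(t)\to0,$$
so $b_N\to Lx$. For $s\le t$ we have $b_N^\top G_sb_N\le b_N^\top G_tb_N\le c$, because the first $j-1$ eigenvalues are bounded. Passing to the limit gives $\sup_s\|G_s^{1/2}Lx\|<\infty$, and (8) applies.

*The sequence $x^\top\tilde\phi_k$ is a moving average of order at most $r$.* Put $t=\tau_0(N)$. By (8), (9) and the definition of $H_N$,
$$\sum_{k=1}^t(x_N^\top\bar\phi_k)^2=o(t),\qquad R_t[x_N^\top\phi]=o(t).$$
For $r<i\le r+m$, the definition of $Y_k$ gives $v_{k-i}=M_i^\top Y_k$ with $M_i$ constant. Moreover,
$$\|E_t^{1/2}M_i\|^2=t\|M_i\|^2+\sum_{k=1}^t\|v_{k-i}\|^2=O(t).$$
The Cauchy–Schwarz inequality now gives $\sum_{k\le t}v_{k-i}\phi_k^\top x_N=o(t)$ and $\sum_{k\le t}v_{k-i}\bar\phi_k^\top x_N=o(t)$. The same therefore holds with $\tilde\phi_k$.

Write $x^\top\tilde\phi_k=F(z)w_{k+1}$, where $F(z)=\sum_{i\ge1}F_iz^i$. By Lemma 1(b),
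$$\gamma_i:=\sum_{j=0}^rF_{i+j}\Sigma C_j^\top=0\qquad(r<i\le r+m).$$
The product $a(z)F(z)$ is a polynomial of degree at most $m+r$. Hence $\sum_{s=0}^ma_s\gamma_{i-s}=0$ for $i>m+r$, and by induction $\gamma_i=0$ for all $i>r$. Writing $C^{-1}(z)=\sum_sD_sz^s$, we get
$$F_i\Sigma=\sum_{s\ge0}\gamma_{i+s}D_s^\top=0\qquad(i>r).$$
Since $\Sigma>0$, $F_i=0$ for $i>r$.

The two conclusions show that
$$x^\top\phi_k-\sum_{i=1}^rF_iw_{k+1-i}=x^\top\bar\phi_k$$
is square-summable. The left side is a fixed nonzero linear combination of the entries of $\varphi_k^0$. This contradicts Assumption 4 and proves the claim. The bound on $\delta_N$ follows, and (6) gives $\|\Delta_N\|=O(\delta_N)$.

**Step 4: the noise model and the zero pattern.** Let $t=\tau_0$. By (6), (8) and Lemma 1(b),
$$\sum_{k=1}^t\|\Delta_N^\top\phi_k\|^2=O(\kappa_0^2+t\|\Delta_N\|^2)=O(t\delta_N^2).$$
Since $v_k(\Psi_N)=v_k+\Delta_N^\top\phi_k$, Lemma 1(b) yields
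$$\widehat\Gamma_i=\sum_{j=0}^{r-i}C_{j+i}\Sigma_tC_j^\top+O(\delta_N).$$

Consider the polynomial map from $(C_1,\dots,C_r,\Sigma)$ to the covariances at lags $0,\dots,r$. Its domain and target have equal dimension. If $(\dot C,\dot\Sigma)$ lies in the kernel of its differential at the true parameter, then on the unit circle
$$C^{-1}\dot C\,\Sigma+\dot\Sigma+\Sigma\,(C^{-1}\dot C)^*=0.$$
The three terms contain only positive, zero and negative powers of $z$, respectively, so each vanishes. The map therefore has a locally Lipschitz inverse. Minimum phase is an open condition and the normalized minimum-phase factor is unique [8], so this inverse is the factorization used by Algorithm 1.

Since $\Sigma_t\to\Sigma$, we obtain $\widehat C_i-C_i=O(\delta_N)$, and hence $\|\widehat\Theta_N-\Theta\|=O(\delta_N)$. Finally, $\delta_N=o(\sqrt{\delta_N})$ and $\sqrt{\delta_N}\to0$. Thresholding thus eventually removes exactly the zero entries of $\Theta$. ∎

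### Proof of Theorem 2

If Assumption 4 fails, Lemma 2(a) shows that $\lambda_{\min}\{\bar V_N\}$ is bounded. By monotonicity and compactness, some unit vector $x$ satisfies $\sup_Nx^\top\bar V_Nx<\infty$. Then $\Gamma x=0$, so $x^\top\varphi_k^0=x^\top\bar\varphi_k^0$ is deterministic and square-summable.

Obtain $\Theta'$ by adding a small nonzero multiple of $x$ to the first column of $\Theta$. Assumption 3 is preserved. Under $\Theta'$, the sequence $\{\varepsilon_k(\Theta')\}$ is i.i.d. $\mathcal N(0,\Sigma)$. Under $\Theta$, by (3), it is such a sequence plus a deterministic square-summable shift. These two laws are equivalent by the Cameron–Martin theorem. The map from $\{y_k\}$ to $\{\varepsilon_k(\Theta')\}$ is a bimeasurable bijection, so the output laws are equivalent too. ∎

### Proof of Theorem 3

Let $X=\Theta_N^{\rm PEM}$, $\Delta=\Theta-X$ and $e_k=C_X^{-1}(z)\Delta^\top\varphi_k^0$. By compactness of $\mathcal K$, the $i$-th coefficient of $C_X^{-1}$ has norm at most $c\varrho^i$, with $c$ and $\varrho<1$ uniform in $X$. Minimality, (3) and Lemma 2(b) give
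$$\sum_{k=1}^N\|e_k\|^2\le2\Big|\sum_{k=1}^Nw_{k+1}^\top e_k\Big|\le c\|V_N^{1/2}\Delta\|\sum_{i\ge0}\varrho^i\sqrt{\ell_N+\log(i+1)}\le c\|V_N^{1/2}\Delta\|\sqrt{\ell_N}.$$
Since $\Delta^\top\varphi_k^0=C_X(z)e_k$ and $\Delta$ is bounded, we also have $\|V_N^{1/2}\Delta\|^2\le c+c\sum_{k\le N}\|e_k\|^2$. Hence $\|V_N^{1/2}\Delta\|^2=O(\ell_N)$. ∎

### Facts Common to Both Examples

For scalar sequences, write $\langle x,x'\rangle_N=\sum_{k=1}^Nx_kx'_k$ and $\|x\|_N^2=\langle x,x\rangle_N$. Put $w_k^+=w_{k+1}$, and let $K(N)$ be the number of zeros among $u_1,\dots,u_N$.

System (4) reads $y_k=gs_k+w_k$, where $s_k=\sum_{i\ge1}2^{-i}u_{k-i}\in[0,1]$. Define
$$f_k^0=g(s_k-u_k),\qquad h_k=u_{k-1}-u_k,\qquad \chi_k=[u_k,\ y_k-gu_k]^\top=[u_k,\ f_k^0+w_k]^\top .$$
Give a parameter $X\in\mathbb R^4$ the coordinates
$$\alpha=-X_4,\qquad\beta=X_3,\qquad\gamma=[gX_1+X_2+X_3-g,\ X_1+X_4]^\top .$$
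Then $\Theta$ has coordinates $(\frac12,0,0)$, and
$$X^\top\varphi_k^0=gu_k+\alpha f_k^0+\beta h_k+\gamma^\top\chi_k,\qquad y_{k+1}=gu_k+\tfrac12f_k^0+w_{k+1}.\tag{10}$$

Each zero of the input contributes $g(1,-\frac12,-\frac14,\dots)$ to $f^0$ and $(1,-1,0,\dots)$ to $h$. The gaps between zeros tend to infinity. The Gram matrix of $(f^0,h)$ on $[1,N]$ is therefore
$$K(N)\left(\begin{bmatrix}4g^2/3&3g/2\\3g/2&2\end{bmatrix}+o(1)\right),\tag{11}$$
and the displayed constant matrix has determinant $5g^2/12$.

The Gram matrix of $\chi$ is $N(I+o(1))$ a.s. Also $\sum_{k\le N}(|f_k^0|+|h_k|)=O(K(N))=O(\log N)$, and $\max_{k\le N}\|\chi_k\|=O(\sqrt{\log N})$. So the inner products between the two blocks are $O(\log^2N)$.

The change of coordinates and its inverse are bounded uniformly in $g\in[1,2]$. Hence there is an absolute constant $c_0>0$ such that, a.s. for large $N$,
$$c_0K(N)\le\lambda^0_{\min}(N)\le K(N)/c_0,\qquad\lambda^0_{\max}(N)\asymp N .$$
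In Example 1, $K(N)\asymp\log N$, and $K(N)\ge\frac M2\log N$ for large $N$. In Example 2, $K(N)\sim M\log_2\log N$. This proves the first assertions of Theorems 4 and 5.

### Proof of Theorem 4

Put $t_1=2N_j$, $t_2=N_j^{3/2}$, $t_3=N_j^2=N_{j+1}$ and $L_j=\log N_j$. For large $j$, on the interval $(t_1,t_3]$ we have $u_k=1$ and $h_k=0$, and the energy of $f^0$ there is $o(1)$.

The next lemma is a block version of Rissanen's lower bound [15]; see also [14].

**Lemma 3.** *Let $\widehat g_k$ be measurable functions of $y_1,\dots,y_k$. For almost every $g$, almost surely, for all large $j$,*
$$\sum_{t_1<k\le t_2}(\widehat g_k-g)^2\ge L_j/5 .$$

*Proof.* Let $g\sim\mathcal N(0,1)$ be independent of the noise. The posterior density $\pi_t$ of $g$ given $y_1,\dots,y_t$ is Gaussian, with precision $1+\sum_{k\le t}s_k^2\sim t$. Hence $\log\pi_t(g)=\frac12\log t-\frac12Z_t^2+O(1)$, where $Z_t$ is standard normal.

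Consider three conditional densities of the block $(y_{k+1})_{t_1<k\le t_2}$ given its past. Let $p_g$ be the true density, $\bar p$ the Bayesian predictive density, and $\widehat p$ the product of the $\mathcal N(\widehat g_ks_{k+1},1)$ densities. Bayes' formula and the Borel–Cantelli lemma give
$$\log\frac{p_g}{\bar p}=\log\frac{\pi_{t_2+1}(g)}{\pi_{t_1+1}(g)}=\tfrac14L_j+O(j).$$
Put $d_k=(\widehat g_k-g)s_{k+1}$, with all sums taken over the block. Both $\widehat p/\bar p$ and $\exp(-\sum d_kw_{k+1}-\frac12\sum d_k^2)$ have expectation one. Both are therefore at most $e^j$ for all large $j$, a.s. It follows that
$$\tfrac14L_j-O(j)\le\log\frac{p_g}{\widehat p}=\tfrac12\sum d_k^2-\sum d_kw_{k+1}\le\sum d_k^2+j .$$
Now use $|s_k|\le1$, $j=o(L_j)$ and Fubini's theorem. ∎

Apply Lemma 3 to $\widehat g_k=y_k-\widehat w_k$, and work on the event (5). Define
$$f_k=\widehat g_k-gu_k=f_k^0+w_k-\widehat w_k .$$
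Then $\|f\|_N^2=O(\log N)$, and $\|f\|_{t_2}^2-\|f\|_{t_1}^2\ge L_j/5$ for large $j$. The first identity in (10) holds with $(\varphi_k,f_k)$ in place of $(\varphi_k^0,f_k^0)$.

Let $\Pi_N$ be the orthogonal projection in $\mathbb R^N$ onto the two component sequences of $\chi$. We have
$$\|\Pi_Nf^0\|_N+\|\Pi_Nh\|_N=o(1),\qquad\|\Pi_Nw^+\|_N^2=O(\log\log N),$$
$$|\langle f,w^+\rangle_N|+|\langle h,w^+\rangle_N|=o(\log N).\tag{12}$$
These follow, respectively, from the bounds after (11), Lemma 2(b), and the martingale strong law $\langle x,w^+\rangle_N=o(\|x\|_N^2)+O(1)$ for adapted $x$.

**Step 1: the weak regressor gains energy while the input is constant.** Suppose $\|x\|_{t_3}^2=O(L_j)$. Then $\Pi_{t_3}x=b^\top\chi$ with $\|b\|^2=O(L_j/t_3)$, so
$$\|\Pi_{t_3}x\|_{t_2}^2=O(L_jN_j^{-1/2}).\tag{13}$$
Put $F_N=\|f-\Pi_Nf\|_N^2$. Restricting the sum defining $F_{t_3}$ to $k\le t_2$ and using (13), we get
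$$F_{t_3}\ge\|f\|_{t_2}^2-o(1)\ge F_{t_1}+L_j/5-o(1).\tag{14}$$

**Step 2: reduction to ordinary least squares.** For $\alpha^2+\beta^2=1$ and large $j$,
$$\|\alpha f+\beta h\|_{t_2}\ge\max\Big\{|\alpha|\sqrt{L_j/5},\ |\beta|\,\|h\|_{t_2}-|\alpha|\,\|f\|_{t_2}\Big\}\ge c\sqrt{L_j}.$$
By (13), the same bound, with a smaller $c$, holds for $\|(I-\Pi_{t_3})(\alpha f+\beta h)\|_{t_3}$. Residual sums of squares are nondecreasing in $N$, and $L_{j+1}=2L_j$. So the Gram matrix of $((I-\Pi_N)f,(I-\Pi_N)h)$ has both eigenvalues of exact order $\log N$.

The coefficients of $\Pi_Nf$ and $\Pi_Nh$ on $\chi$ tend to zero. Hence the extreme eigenvalues of $\sum_{k\le N}\varphi_k\varphi_k^\top$ have exact orders $\log N$ and $N$.

Let $X_N$ be the unregularized least squares estimate, with coordinates $(\alpha_N,\beta_N,\gamma_N)$. After $\gamma_N$ is eliminated, the normal equations have the Gram matrix just described, and their right sides are $O(\log N)$ by (12). So $\alpha_N$ and $\beta_N$ are bounded, and $\gamma_N\to0$. By (11) and (12), these equations read
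$$\alpha_NF_N+\beta_N\langle f,h\rangle_N=\tfrac12\langle f,f^0\rangle_N+o(\log N),\tag{15}$$
$$\alpha_N\langle f,h\rangle_N+2\beta_NK(N)=\tfrac34gK(N)+o(\log N).\tag{16}$$

From (2),
$$\Theta^{\rm PLR}_{N+1}-X_N=\mu\Big(\mu I+\sum_{k=1}^N\varphi_k\varphi_k^\top\Big)^{-1}(\Xi_N-X_N).$$
Thus $\|\Theta^{\rm PLR}_{N+1}\|\le O(1)+o(1)\|\Theta^{\rm PLR}_N\|$. The estimates are therefore bounded, and $\Theta^{\rm PLR}_{N+1}-X_N\to0$. It remains to show that $\beta_N\not\to0$.

**Step 3: comparison of $t_1$ and $t_3$.** Suppose $\beta_N\to0$. The quantities $\langle f,h\rangle_N=O(L_j)$ and $K(N)\asymp L_j$ take the same values at $N=t_1$ and $N=t_3$. Since $\alpha_N$ is bounded, (16) gives
$$|\langle f,h\rangle_{t_1}|\ge cL_j,\qquad|\alpha_{t_1}|\ge c,\qquad\alpha_{t_3}-\alpha_{t_1}\to0 .$$
Moreover, $\langle f,f^0\rangle_{t_3}-\langle f,f^0\rangle_{t_1}=o(L_j)$. Subtracting the two instances of (15) gives $F_{t_3}-F_{t_1}=o(L_j)$. This contradicts (14). ∎

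### Proof of Theorem 5

Here $\ell:=\ell_N\sim\log\log N$ and $K(N)=O(\ell)$.

**Step 1: a subsequence of large fluctuations.** Put
$$Z_{N,-1}=\frac{\sum_{k=1}^Nw_{k+1}}{\sqrt{2N\ell}},\qquad Z_{N,i}=\frac{\sum_{k=1}^Nw_{k-i}w_{k+1}}{\sqrt{2N\ell}}\quad(i\ge0).$$
For a stationary ergodic martingale difference sequence of variance $\sigma^2$, the partial sums divided by $\sqrt{2N\log\log N}$ have upper limit $\sigma$ a.s. [17]. Our initial conditions change only finitely many terms of each sum. So, a.s., for all $i\ne0$ and all rational $b$,
$$\limsup_N(Z_{N,0}+bZ_{N,i})=\sqrt{1+b^2}.$$
Choose a subsequence on which $Z_{N,0}\to1$. Along it, $\limsup bZ_{N,i}\le b^2/2$ for every rational $b$. Hence $Z_{N,i}\to0$ for every $i\ne0$. All limits below are taken along this subsequence.

**Step 2: the profile criterion.** Let $W_\alpha=(1-\alpha z)^{-1}$ for $\alpha\in[\frac14,\frac34]$. For fixed $i,i'\ge0$,
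$$\frac{\sum_{k=1}^N\chi_{k-i}w_{k+1}}{\sqrt{2N\ell}}=[Z_{N,-1},Z_{N,i}]^\top+o(1),\qquad\frac1N\sum_{k=1}^N\chi_{k-i}\chi_{k-i'}^\top\to\operatorname{diag}(1,\mathbf 1_{\{i=i'\}}).$$
By Lemma 2(b), the first expression is $O(\sqrt{1+\log(i+1)})$, uniformly in $N$. The second is uniformly bounded by the Cauchy–Schwarz inequality. Dominated convergence gives, uniformly in $\alpha$,
$$\frac{\sum_{k=1}^N(W_\alpha\chi)_kw_{k+1}}{\sqrt{2N\ell}}\to[0,1]^\top,\qquad\frac1N\sum_{k=1}^N(W_\alpha\chi)_k(W_\alpha\chi)_k^\top\to\operatorname{diag}\Big(\frac1{(1-\alpha)^2},\frac1{1-\alpha^2}\Big).$$
Let $\Pi^\alpha$ be the orthogonal projection in $\mathbb R^N$ onto the components of $W_\alpha\chi$. Then, uniformly in $\alpha$,
$$\|\Pi^\alpha w^+\|_N^2=2(1-\alpha^2)\ell+o(\ell).\tag{17}$$

By (3) and (10),
$$\varepsilon_{k+1}(X)=w_{k+1}-d_k-\gamma^\top(W_\alpha\chi)_k,\qquad d=W_\alpha\big((\alpha-\tfrac12)f^0+\beta h\big).$$
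The criterion, minimized over $\gamma\in\mathbb R^2$ and with $\|w^+\|_N^2$ subtracted, is therefore
$$\mathcal P_N(\alpha,\beta)=\|d\|_N^2-2\langle d,w^+\rangle_N-\|\Pi^\alpha(w^+-d)\|_N^2 .$$

**Step 3: a better competitor.** Suppose $\Theta_N^{\rm PEM}\to\Theta$, so that its coordinates satisfy $(\alpha,\beta)\to(\frac12,0)$. By (11), $(\alpha-\frac12)f_k^0+\beta h_k=x^\top\varphi_k^0$ for a vector $x$ with $x^\top V_Nx=o(\ell)$. Thus $\|d\|_N^2=o(\ell)$, and Lemma 2(b) gives $\langle d,w^+\rangle_N=o(\ell)$. By (17), the centered criterion at the estimator is at least $-\frac32\ell+o(\ell)$.

Now fix $\delta\in(0,\frac14]$, and take $\alpha=\frac12-\delta$, $\beta=0$ and the minimizing $\gamma$. The sequence $d$ is deterministic, and $\|d\|_N^2\le c\delta^2\ell$ with $c$ nonrandom and independent of $\delta$, for large $N$. The strong law gives $\langle d,w^+\rangle_N=o(\ell)$. Since $\sum_{k\le N}|d_k|=O(\ell)$, we also have $\|\Pi^\alpha d\|_N=o(1)$. By (17),
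$$\mathcal P_N(\tfrac12-\delta,0)\le\big(-\tfrac32-2\delta+(c+2)\delta^2\big)\ell+o(\ell).$$
The minimizing $\gamma$ tends to zero. For small $\delta$, this competitor eventually lies in $\mathcal K$ and has a strictly smaller criterion than $\Theta_N^{\rm PEM}$, a contradiction. ∎
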